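# On the loss of robust isolated calmness in Euclidean reformulations of nonsmooth optimization on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether nonsmooth optimization on a Riemannian manifold can be moved to a Euclidean space without losing the robust isolated calmness of the KKT solution mapping. We allow auxiliary variables and arbitrary closed convex constraint sets, and require only a constraint error bound, properness and the absence of spurious KKT points. We show that this is possible exactly when the manifold has a stably parallelizable finite cover. Otherwise we measure the loss by the dimension of the set of Euclidean KKT points lying over one Riemannian KKT point. With conic constraints, the smallest achievable dimension is one. With equations and analytic inequalities, it is exactly $r(r-1)/2$ for the manifold of $m\times n$ matrices of rank $r$ when $\min\{m,n\}\ge3r^2$, and likewise for the Grassmannian and the fixed rank positive semidefinite matrices. Thus no such nonlinear program improves on the orthogonal ambiguity of a matrix factorization. Removing any part of that ambiguity costs a number of redundant multipliers that grows linearly with the matrix size.

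## 1 Introduction

Orthogonality and rank constraints arise throughout statistics and signal processing, and they are often treated as manifolds [1]. We consider the problem

$$
\min\ f(x)+\theta(g_1(x))\quad\text{s.t.}\quad g_2(x)\in\mathcal Q,\quad x\in\mathcal M. \tag{1.1}
$$

Here $\mathcal M$ is a connected Riemannian manifold, $f,g_1,g_2$ are $C^2$, $\theta$ is a finite convex function, and $\mathcal Q$ is a closed convex set. Two instances will serve as examples.

**Example 1 (Sparse principal component analysis).** Minimize $-\operatorname{tr}(X^\top A^\top AX)+\mu\|X\|_1$ over the Stiefel manifold $\mathrm{St}(n,r)=\{X:X^\top X=I_r\}$.

**Example 2 (Robust matrix completion [7]).** Minimize $\|P_\Omega(X-A)\|_1$ over the manifold $Fr(m,n,r)$ of $m\times n$ matrices of rank $r$, where $P_\Omega$ keeps the observed entries.

A basic stability property of such problems is the robust isolated calmness of the Karush–Kuhn–Tucker (KKT) solution mapping. In Euclidean space, Ding, Sun and Zhang [9] characterized it by the strict Robinson constraint qualification and second order sufficiency. Kanzow and Steck [15] derived from it the linear convergence of the augmented Lagrangian method. Bao, Ding and Zhou [3] extended both results to (1.1), and later work [23] treats nonunique multipliers.

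One reason given in [3] for working on the manifold is the following. If $\mathcal M=\{h=0\}$ and $h'$ is onto, the Euclidean and Riemannian conditions agree. If $h'$ is not onto, the Euclidean constraint qualification always fails. This observation concerns one particular $h$, and it raises a question.

*Can a better Euclidean description of $\mathcal M$, with other equations, inequalities, cones or extra variables, always restore robust isolated calmness? If not, how much degeneracy is unavoidable?*

Consider Example 2. Setting all minors of order $r+1$ to zero usually gives redundant equations, and hence nonunique multipliers. Writing $X=UW^\top$ with $U^\top U=I_r$ gives unique multipliers, but each solution becomes an orbit of dimension $\binom r2$. A Schur complement has neither fault, but it is valid only where a chosen pivot block is invertible, and the right block depends on the unknown solution.

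We show that these difficulties are intrinsic to the manifold. Call the largest dimension of the Euclidean KKT set over one Riemannian KKT point the *defect* of a reformulation.

- Defect zero is possible, and robust isolated calmness can be preserved, if and only if a finite cover of $\mathcal M$ is stably parallelizable (Theorem 1).
- One $\mathcal C^2$-cone reducible constraint always achieves defect one (Theorem 2).
- For nonlinear programs describing $Fr(m,n,r)$ with $\min\{m,n\}\ge3r^2$, the least defect is exactly $\binom r2$ (Theorem 3).

The last statement is the main result. It covers every mixture of nonunique solutions and nonunique multipliers, and it assumes no symmetry of the reformulation.

The closest work in optimization is the theory of lifts of Levin, Kileel and Boumal [17], which decides when a given parametrization creates spurious stationary points. Here we optimize over all parametrizations and all their defining constraints. On the topological side, it is classical that regular level sets are stably parallelizable (see [16]), and this property has been decided for oriented Grassmannians [20]. Obstructions to complete gauge fixing go back to Singer [21]. Bruns and Schwänzl [5] used cohomology to count the set-theoretic equations of determinantal varieties. We are not aware of an earlier bound on the combined primal and dual degeneracy of all reformulations. Our proof adapts the Hirsch–Brown model from the theory of almost free group actions [2].

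Section 2 collects background. Section 3 defines the reformulations and proves Theorems 1 and 2. Section 4 treats nonlinear programs, Section 5 returns to the examples, and Section 6 concludes.

## 2 Preliminaries and notations

We assume that $\theta$ and $\mathcal Q$ are $\mathcal C^2$-cone reducible [4, Definition 3.135]. For $y=(y_1,y_2)$, let $L(x,y)=f(x)+\langle y_1,g_1(x)\rangle+\langle y_2,g_2(x)\rangle$. The KKT points of (1.1) are the zeros of

$$
R(x,y)=\|\operatorname{grad}_xL(x,y)\|+\|g_1(x)-\operatorname{prox}_\theta(g_1(x)+y_1)\|+\|g_2(x)-\Pi_{\mathcal Q}(g_2(x)+y_2)\|.
$$

Perturb (1.1) by a linear term in a chart and by shifts of $g_1$ and $g_2$. The KKT solution mapping is *robustly isolated calm* at $(\bar x,\bar y)$ if every small perturbation has KKT points near $(\bar x,\bar y)$, all at a distance bounded by a constant times the perturbation. At a local minimizer $\bar x$, this is equivalent to the local error bound

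$$
d(x,\bar x)+\|y-\bar y\|\le\kappa R(x,y); \tag{2.1}
$$

see [9, Theorem 24] and [3, Section 3.3].

Let $h$ be a smooth Euclidean map, $\mathcal K$ a closed convex set, and $\mathcal F=h^{-1}(\mathcal K)$. Suppose that, for all $z'$ near $z\in\mathcal F$,

$$
\operatorname{dist}(z',\mathcal F)\le\kappa\operatorname{dist}(h(z'),\mathcal K). \tag{2.2}
$$

Then the regular and limiting normal cones to $\mathcal F$ at $z$ coincide, and they equal

$$
\mathcal N_{\mathcal F}(z)=h'(z)^*\mathcal N_{\mathcal K}(h(z)) \tag{2.3}
$$

by [14, Theorem 4.1]. This cone is the polar of $T(z)=\{v:h'(z)v\in\mathcal T_{\mathcal K}(h(z))\}$. Put

$$
\Lambda(z)=\mathcal N_{\mathcal K}(h(z))\cap\ker h'(z)^*.
$$

The Robinson constraint qualification (RCQ) holds at $z$ if and only if $\Lambda(z)=\{0\}$.

Cohomology has complex coefficients, and our reference for vector bundles is [18]. We write $\xi\sim\xi'$ if two real bundles become isomorphic after adding trivial bundles. A manifold is *stably parallelizable* if its tangent bundle is $\sim0$. A bundle $\xi$ of rank $e$ has Pontryagin classes $p_i(\xi)\in H^{4i}$ for $i\le e/2$. Let $S_i(\xi)\in H^{4i}$ be the $i$-th Newton polynomial in these classes. It is additive under direct sums and invariant under $\sim$. In terms of the formal Chern roots $\zeta$ of $\xi\otimes\mathbb C$, it equals $\frac12\sum\zeta^{2i}$.

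Table 1 lists three matrix manifolds, with $1\le r<\nu$. The symbol $\mathbb R_*^{n\times r}$ denotes the matrices of full column rank.

**Table 1.** Matrix manifolds and their factorizations.

| $\mathcal M$ | $\nu$ | $\overline{\mathcal M}$ | $\overline{\mathcal M}\to\mathcal M$ | $q$ | $\beta$ |
|---|---|---|---|---|---|
| $Fr(m,n,r)$ | $\min\{m,n\}$ | $\mathrm{St}(m,r)\times\mathbb R_*^{n\times r}$ | $UW^\top$ | $m+n$ | $\gamma\otimes\gamma$ |
| $r$-planes in $\mathbb R^n$ | $n$ | $\mathrm{St}(n,r)$ | $\operatorname{range}U$ | $n$ | $\gamma\otimes\gamma$ |
| $n\times n$ positive semidefinite, rank $r$ | $n$ | $\mathbb R_*^{n\times r}$ | $UU^\top$ | $n$ | $\bigwedge^2\gamma$ |

In each case $\overline{\mathcal M}\to\mathcal M$ is a principal $O(r)$-bundle, and $\overline{\mathcal M}$ is $(\nu-r-1)$-connected. The associated vector bundle $\gamma$ is the bundle of column spaces, and

$$
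T\mathcal M\oplus\beta\cong\gamma^{\oplus q}. \tag{2.4}
$$

Indeed, the tangent space of $Fr(m,n,r)$ at $X$ is $\gamma\otimes\mathbb R^n+\mathbb R^m\otimes\gamma'$. Here $\gamma'$ is the row space, which $X$ identifies with $\gamma$, and the two summands meet in $\gamma\otimes\gamma'$. For the Grassmannian, $T\mathcal M=\gamma\otimes\gamma^\perp$. In the last case, $B\mapsto B+B^\top$ maps $\gamma\otimes\mathbb R^n$ onto $T\mathcal M$ with kernel $\bigwedge^2\gamma$.

## 3 The robust isolated calmness of Euclidean models

### 3.1 The lifted problem

**Definition 1.** A *model* of $\mathcal M$ consists of an open set $\mathcal O\subset\mathbb R^N$, smooth maps $h:\mathcal O\to\mathbb R^J$ and $\pi:\mathcal O\to\mathcal M$, and a closed convex set $\mathcal K\subset\mathbb R^J$. The feasible set $\mathcal F=h^{-1}(\mathcal K)$ must be nonempty and satisfy the following.

- **(E1)** The error bound (2.2) holds near every point of $\mathcal F$.
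- **(E2)** If $z\in\mathcal F$, $\lambda\in\mathcal N_{\mathcal K}(h(z))$ and $D\pi(z)^*\eta+h'(z)^*\lambda=0$, then $\eta=0$.
- **(E3)** The restriction $\pi|_{\mathcal F}$ is proper.

Condition (E1) is weaker than RCQ and permits redundant constraints. Condition (E2) says that, for every smooth $f$, the KKT points of $\min_{\mathcal F}f\circ\pi$ map to stationary points of $f$. This is the property "$1\Rightarrow1$" of [17]. Condition (E3) says that compact level sets stay compact. We write $\mathcal F_x=\mathcal F\cap\pi^{-1}(x)$.

A *lift* of (1.1) is a problem

$$
\min\ \tilde f(z)+\theta(\tilde g_1(z))\quad\text{s.t.}\quad\tilde g_2(z)\in\mathcal Q,\quad h(z)\in\mathcal K, \tag{3.1}
$$

where $\tilde f,\tilde g_i$ are any $C^2$ maps on $\mathcal O$ that agree with $f\circ\pi,\ g_i\circ\pi$ on $\mathcal F$. Define $\tilde L$ from them as $L$ was defined, and let $\lambda$ denote the multiplier of the last constraint.

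**Lemma 1.** *Let $z\in\mathcal F_x$. Then $(x,y)$ is a KKT point of (1.1) if and only if $(z,y,\lambda)$ is a KKT point of (3.1) for some $\lambda$.*

*Proof.* The conditions involving $\theta$ and $\mathcal Q$ are the same in both problems. The function $\tilde L(\cdot,y)-L(\pi(\cdot),y)$ vanishes on $\mathcal F$. Its gradient at $z$ and the negative of that gradient therefore both lie in the convex cone $\mathcal N_{\mathcal F}(z)$. Hence

$$
-\nabla_z\tilde L(z,y)\in\mathcal N_{\mathcal F}(z)\iff-D\pi(z)^*\operatorname{grad}_xL(x,y)\in\mathcal N_{\mathcal F}(z).
$$

By (2.3), the left side says that $\lambda$ exists. By (E2), the right side says that $\operatorname{grad}_xL(x,y)=0$. ∎

The Euclidean KKT points over a KKT point $(x,y)$ thus form the set

$$
\mathcal S(x,y)=\{(z,\lambda):z\in\mathcal F_x,\ \lambda\in\mathcal N_{\mathcal K}(h(z)),\ h'(z)^*\lambda=-\nabla_z\tilde L(z,y)\}.
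$$

Its slice over each $z\in\mathcal F_x$ is nonempty, convex, and closed under addition of $\Lambda(z)$.

**Definition 2.** The *defect* of a model is the largest topological dimension of $\mathcal S(x,y)$, taken over all problems (1.1), lifts and KKT points.

The model *preserves robust isolated calmness* if every problem (1.1) has a lift with the following property. Whenever $\bar x$ is a local minimizer and (1.1) is robustly isolated calm at $(\bar x,\bar y)$, the lift is robustly isolated calm at $(\bar z,\bar y,\bar\lambda)$ for each $\bar z\in\mathcal F_{\bar x}$ and some $\bar\lambda$.

Although $\mathcal F$ need not be a manifold, it fibers over $\mathcal M$. The projection argument in the next proof is the familiar one for sets of positive reach [10].

**Lemma 2.** *For every model, $\pi|_{\mathcal F}$ is open, onto, and a Serre fibration. Each $\mathcal F_x$ is compact and is a retract of an open subset of $\mathbb R^N$. For $\bar z\in\mathcal F$ and $(z,x)$ near $(\bar z,\pi(\bar z))$,*

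$$
\operatorname{dist}(z,\mathcal F_x)\le\kappa\,[\operatorname{dist}(h(z),\mathcal K)+d(\pi(z),x)]. \tag{3.2}
$$

*Proof.* Work in a chart of $\mathcal M$. By (2.3) and (E2), $0\in D\pi(\bar z)^*\eta+\mathcal N_{\mathcal F}(\bar z)$ implies $\eta=0$. This is the Mordukhovich criterion [19, Theorem 9.43] for the metric regularity of $\pi|_{\mathcal F}$. It gives (3.2) for $z\in\mathcal F$, and (E1) extends the estimate to all nearby $z$. So $\pi|_{\mathcal F}$ is open. It is also closed by (E3), and hence onto.

Let $z_1,z_2\in\mathcal F_x$ be near $\bar z$, and put $a=\|z_1-z_2\|$. By (3.2), Taylor's formula and the convexity of $\mathcal K$, their midpoint is within $Ca^2$ of $\mathcal F_x$. If both are nearest points of $\mathcal F_x$ to a point $w$ at distance $\delta>0$, then

$$
\delta\le\sqrt{\delta^2-a^2/4}+Ca^2\le\delta-\frac{a^2}{8\delta}+Ca^2.
$$

This forces $a=0$ when $\delta<1/(8C)$. The nearest point $\Pi(w,x)\in\mathcal F_x$ is therefore unique for $(w,x)$ in a neighborhood of $\{(z,\pi(z)):z\in\mathcal F\}$.

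The function $\operatorname{dist}(w,\mathcal F_x)$ is upper semicontinuous by (3.2), and the graph of $x\mapsto\mathcal F_x$ is closed by (E3). Hence $\Pi$ is continuous, and $\Pi(\cdot,x)$ is the required retraction.

Finally, let $x_\tau$ be a homotopy of maps from a cube to $\mathcal M$, with a given lift $z_0$ of $x_0$. The preimage in $\mathcal F$ of the image of the homotopy is compact. So for a fine partition $\{\tau_i\}$ of $[0,1]$, the formula $z_\tau=\Pi(z_{\tau_i},x_\tau)$ on $[\tau_i,\tau_{i+1}]$ defines a continuous lift. ∎

### 3.2 The characterization of the manifolds with a calm model

**Theorem 1.** *The following statements are equivalent.*

1. *Some model of $\mathcal M$ preserves robust isolated calmness.*
2. *Some model of $\mathcal M$ has defect zero.*
3. *Some finite cover of $\mathcal M$ is stably parallelizable.*

*Proof.* We first show that each of statements 1 and 2 gives a model for which

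$$
\Lambda(z)=\{0\}\ \text{ and }\ z\text{ is isolated in }\mathcal F_{\pi(z)}\qquad\text{for all }z\in\mathcal F. \tag{3.3}
$$

Under statement 1, choose $f$ with a nondegenerate minimum at $x=\pi(z)$, and omit $g_1,g_2$. Some $(z,\lambda)$ is then an isolated KKT point of a lift. The convex multiplier set at $z$ must be $\{\lambda\}$, so $\Lambda(z)=\{0\}$. By RCQ, the multipliers at points $z_j\to z$ of $\mathcal F_x$ are bounded, and they converge to $\lambda$. Thus $z_j=z$ for large $j$.

Under statement 2, take $f=0$ and $\tilde f=0$. The set $\{(z,\lambda):z\in\mathcal F_x,\ \lambda\in\Lambda(z)\}$ has dimension zero, so $\Lambda(z)=\{0\}$. The fiber $\mathcal F_x$ has dimension zero and is locally connected by Lemma 2, so it is discrete.

Now assume (3.3) and fix $z\in\mathcal F_x$. By (E2), the convex cone $D\pi(z)T(z)$ has trivial polar, so it equals $T_x\mathcal M$. If $v\in T(z)$ and $D\pi(z)v=0$, then (3.2) gives $\operatorname{dist}(z+\tau v,\mathcal F_x)=o(\tau)$, and so $v=0$. These two facts imply that $T(z)$ is a subspace, mapped isomorphically onto $T_x\mathcal M$.

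Its polar (2.3) is then a subspace too. For each $\lambda\in\mathcal N_{\mathcal K}(h(z))$ there is thus $\lambda'\in\mathcal N_{\mathcal K}(h(z))$ with $\lambda+\lambda'\in\Lambda(z)=\{0\}$. Hence $\mathcal N_{\mathcal K}(h(z))$ is a subspace, which means that $h(z)$ lies in the relative interior of $\mathcal K$.

Near $\mathcal F$, the constraint therefore reads $h(z)\in\operatorname{aff}\mathcal K$. This is a fixed system of equations, and its derivative is onto by RCQ. So $\mathcal F$ is a manifold with trivial normal bundle. The proper local diffeomorphism $\pi|_{\mathcal F}$ is a finite covering, and statement 3 follows.

Conversely, embed a stably parallelizable finite cover $\widetilde{\mathcal M}$ as a closed submanifold of $\mathbb R^N$, with $N>2\dim\mathcal M$. Its normal bundle is stably trivial of rank greater than $\dim\mathcal M$, and hence trivial. It thus has a tubular neighborhood $\mathcal O\cong\widetilde{\mathcal M}\times\mathbb R^J$. Let $h$ be the second projection, let $\mathcal K=\{0\}$, and let $\pi$ be the first projection followed by the covering. This model has finite fibers and unique $\lambda$, so its defect is zero.

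Suppose that (2.1) holds at a local minimizer, and take any lift and any $(\bar z,\bar\lambda)\in\mathcal S(\bar x,\bar y)$. Let $\varepsilon$ be the KKT residual of (3.1) at a nearby point $(z,y,\lambda)$. Choose $z'\in\mathcal F$ with $\|z-z'\|=O(\varepsilon)$. Restricting the stationarity equation to $T_{z'}\mathcal F$ eliminates $\lambda$ and gives $R(\pi(z'),y)=O(\varepsilon)$. By (2.1), $\|z-\bar z\|+\|y-\bar y\|=O(\varepsilon)$. The injectivity of $h'(\bar z)^*$ then gives $\|\lambda-\bar\lambda\|=O(\varepsilon)$. This is (2.1) for the lift at its local minimizer $\bar z$, which proves statement 1. ∎

When Theorem 1 rules out defect zero, a single extra dimension suffices.

**Theorem 2.** *Every $\mathcal M$ has a model of defect one in which $\mathcal K$ is $\mathcal C^2$-cone reducible. In this model each $\mathcal S(x,y)$ is a half-line.*

*Proof.* Embed $\mathcal M$ as a closed submanifold of positive codimension in $\mathbb R^N$. Let $\pi$ be the nearest point projection on a tubular neighborhood $\mathcal O$. Choose $\psi:\mathbb R^N\to[0,\infty)$ that equals $\operatorname{dist}(\cdot,\mathcal M)$ near $\mathcal M$ and is smooth and positive off $\mathcal M$.

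Near a point of $\mathcal M$ we have $\psi=\|u(\cdot)\|$ for a smooth submersion $u$. Thus $\psi$ is locally weakly convex on $\mathbb R^N$. Take $\phi(z)=b(\|z\|^2)$, with $b$ smooth and convex and $b'$ growing so fast that $\psi+\phi$ is convex. Set

$$
\mathcal K=\operatorname{epi}(\psi+\phi),\qquad h(z)=(z,\phi(z)).
$$

Then $\mathcal F=\mathcal M$, so (E3) holds. The function $\psi(z)+\phi(z)-\tau$ is locally Lipschitz in $(z,\tau)$, is nonpositive on $\mathcal K$, and equals $\psi(z)$ at $h(z)$. This gives (E1).

At boundary points over $\mathcal M$, the map $(z,\tau)\mapsto(u(z),\tau-\phi(z))$ reduces $\mathcal K$ to a second order cone. Elsewhere the boundary of $\mathcal K$ is smooth. For $x\in\mathcal M$,

$$
\mathcal N_{\mathcal K}(h(x))=\{(\tau\nabla\phi(x)+\zeta,\,-\tau):\zeta\perp T_x\mathcal M,\ \tau\ge\|\zeta\|\},
$$

and $h'(x)^*$ sends the displayed element to $\zeta$. This proves (E2). It also shows that the KKT system determines $\zeta$ and leaves $\tau\ge\|\zeta\|$ free. ∎

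## 4 The defect of nonlinear programming models

An *NLP model* is a model with $\mathcal K=\{0\}^{J_1}\times\mathbb R_-^{J_2}$, in which $h$ is real analytic if $J_2>0$. Equations may be arbitrary smooth functions when there are no inequalities.

### 4.1 The primal and dual bundles

The first step turns the two kinds of nonuniqueness into vector bundles.

**Lemma 3.** *Every NLP model has a nonempty open and closed subset $\mathcal F^0\subset\mathcal F$, carrying vector bundles $\mathcal V$ and $\mathcal W$ of some ranks $k$ and $\ell$, with the following properties.*

- *(a) $\pi^*T\mathcal M\oplus\mathcal V\sim\mathcal W$.*
- *(b) Each fiber of $\pi|_{\mathcal F^0}$ lies in a $k$-dimensional submanifold of $\mathbb R^N$.*
- *(c) There is a dense open set $\mathcal M_0\subset\mathcal M$, equal to $\mathcal M$ if $J_2=0$, such that every $\mathcal S(x,y)$ with $x\in\mathcal M_0$ contains a manifold of dimension $k+\ell$. It consists of $\ell$-dimensional sets of multipliers over a $k$-dimensional set of points $z$.*

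*Proof.* Let $I(z)=\{i:h_i(z)=0\}$, and let $\mathcal K_I$ be the product of the factors of $\mathcal K$ indexed by $I$. Let $\mathcal G$ be the set of points near which $I(\cdot)$ is constant on $\mathcal F$. It is open in $\mathcal F$. It is also dense, because a point that minimizes $|I(\cdot)|$ on an open subset of $\mathcal F$ belongs to $\mathcal G$.

*Step 1: points of $\mathcal G$.* Let $z\in\mathcal G$ and $I=I(z)$. Near $z$ we have $\mathcal F=\{h_I=0\}$. Choose $I'\subset I$ such that the gradients indexed by $I'$ form a basis for the span of those indexed by $I$. Let $\Sigma$ be the manifold $\{h_{I'}=0\}$ near $z$.

The derivative of $h_I|_\Sigma$ vanishes at $z$. For $w\in\Sigma$ near $z$, with nearest point $w'\in\mathcal F$, (E1) gives

$$
\|w-w'\|\le\kappa\|h_I(w)-h_I(w')\|\le\tfrac12\|w-w'\|.
$$

Hence $\mathcal F=\Sigma$ near $z$. Applying (E1) at $z+\tau v$ and letting $\tau\downarrow0$, we get

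$$
\operatorname{dist}(v,\ker h_I'(z))\le\kappa\operatorname{dist}(h_I'(z)v,\mathcal K_I)\qquad\text{for all }v. \tag{4.1}
$$

*Step 2: the other points.* This step is needed only if $J_2>0$. Let $\bar z\in\mathcal F$, and take $z_j\in\mathcal G$ with $z_j\to\bar z$. After passing to a subsequence, $I(z_j)=I$ is constant and the kernels of $h_I'(z_j)$ converge. The constant in (4.1) is uniform near $\bar z$. So the limit of the kernels is $\ker h_I'(\bar z)$, and (4.1) holds at $\bar z$ for this $I$.

Choose $I'$ and a connected $\Sigma$ at $\bar z$ as in Step 1. Near $z_j$, the set $\mathcal F$ is a submanifold of $\Sigma$ of the same dimension. Thus $h_I$ vanishes on an open subset of $\Sigma$, and by analyticity on all of $\Sigma$.

Let $w\in\mathcal F$ be near $\bar z$, with nearest point $w'\in\Sigma$. Since $h_I(w)\in\mathcal K_I$ and $h_I(w')=0$,

$$
\operatorname{dist}(h_I'(\bar z)(w-w'),\mathcal K_I)=o(\|w-w'\|).
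$$

The vector $w-w'$ is normal to $\Sigma$ at $w'$, so (4.1) forces $w=w'$. Therefore $\mathcal F\subset\Sigma=\{h_I=0\}$ near $\bar z$.

It follows that $I$ consists exactly of the constraints that vanish on a neighborhood of $\bar z$ in $\mathcal F$. In particular, $I$ does not depend on the sequence. All points of $\mathcal G$ near $\bar z$ then have active set $I$, so $I$ is a locally constant function of $\bar z$.

*Step 3: the bundles.* Let $\mathcal F^0$ be a nonempty set on which this $I$ and the rank of $h_I'$ take fixed values. It is open and closed in $\mathcal F$, so shrinking $\mathcal O$ makes it the feasible set of a model.

Near $\mathcal F^0$, the set $\Sigma^0=\{h_I=0\}$ is a manifold containing $\mathcal F^0$, with tangent space $\ker h_I'$. Vectors normal to $\Sigma^0$ belong to $\mathcal N_{\mathcal F}$. By (E2), $\pi|_{\Sigma^0}$ is therefore a submersion near $\mathcal F^0$, which gives (b). Define

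$$
\mathcal V=\ker h_I'\cap\ker D\pi,\qquad\mathcal W=\ker(h_I')^*.
$$

Then $T\Sigma^0\cong\pi^*T\mathcal M\oplus\mathcal V$ over $\mathcal F^0$. The exact sequence $0\to T\Sigma^0\to\mathbb R^N\to\mathbb R^I\to\mathcal W\to0$ gives (a).

By Lemma 2, $\mathcal M_0=\pi(\mathcal G\cap\mathcal F^0)$ is open and dense, and it is all of $\mathcal M$ if $J_2=0$. Let $z\in\mathcal G\cap\mathcal F^0$ and $x=\pi(z)$. Near $z$, the fiber $\mathcal F_x$ is a $k$-manifold. By Lemma 1, the solutions of $(h_I')^*\lambda_I=-\nabla_z\tilde L$ form an affine bundle of rank $\ell$ over it.

By (4.1), $h_I'(z)v\in\mathcal K_I$ implies $h_I'(z)v=0$. Stiemke's theorem of the alternative then gives an element of $\mathcal W_z$ that is positive at every inequality index. Adding it to a multiplier shows that the sign conditions hold on a nonempty open subset of the affine bundle. This proves (c). ∎

### 4.2 A lower bound for the two ranks

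**Proposition 1.** *Let $\mathcal M$ be as in Table 1, with $r\ge2$. Let $\pi:\mathcal F\to\mathcal M$ be a Serre fibration, with $\mathcal F$ nonempty and metrizable, whose fibers have finite-dimensional cohomology vanishing above degree $k$. Suppose that $\pi^*T\mathcal M\oplus\mathcal V\sim\mathcal W$ for bundles of ranks $k$ and $\ell$. Then*

$$
k\ge\binom r2\qquad\text{or}\qquad3k+2\ell\ge\nu-r^2-3r-1. \tag{4.2}
$$

The idea is that a fiber of dimension less than $\dim SO(r)$ cannot kill all the characteristic classes of $\gamma$. A surviving class then appears about $q$ times in $T\mathcal M$, which is too often for $\mathcal W$.

*Proof.* Suppose that both inequalities fail. Put

$$
c=\nu-r,\qquad s=\lfloor r/2\rfloor,\qquad w=s^2+s+\lfloor k/2\rfloor+\lfloor\ell/2\rfloor.
$$

Then $3k+2\ell+r^2+2r+1<c$, and so

$$
k+1+4w<c,\qquad3(k+1)<c. \tag{4.3}
$$

*Step 1: a complex of finite rank.* Let $\widehat P=\mathcal F\times_{\mathcal M}\overline{\mathcal M}$. Choose a path component $B$ of $\widehat P/SO(r)$, and let $P\subset\widehat P$ be its preimage. Then $P\to B$ is a principal $SO(r)$-bundle with associated bundle $\gamma$. We use the same letters for bundles pulled back to $B$.

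The fibration $\widehat P\to\overline{\mathcal M}$ has the same fibers as $\pi$, and its base is $(c-1)$-connected. By the Serre spectral sequence, $H^j:=H^j(P)$ is finite-dimensional for $j<c$ and zero for $k<j<c$.

Recall that $H^*(BSO(r))=\mathbb C[a_1,\dots,a_s]=:\mathbb C[a]$. Here $a_i=p_i$, except that for even $r$ the class $a_s$ is the Euler class and $p_s=a_s^2$. If $\deg a_i=2e_i$, then

$$
\sum_{i=1}^s(2e_i-1)=\binom r2. \tag{4.4}
$$

Let $A(B)$ be the commutative algebra of polynomial differential forms on $B$. Choose cocycles $\omega_i\in A(B)$ representing the classes $a_i$ of $\gamma$. By the standard model of a principal bundle [11, Section 2.5], the algebra

$$
\mathcal A=A(B)\otimes\textstyle\bigwedge(u_1,\dots,u_s),\qquad\partial u_i=\omega_i,\qquad\deg u_i=2e_i-1,
$$

has cohomology $H=H^*(P)$. Equip $\mathcal A[a]$ with the differential $D=\partial-\sum_ia_i\iota_i$, where $\iota_i$ is differentiation with respect to $u_i$.

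Choose a deformation retraction of the complex $(\mathcal A,\partial)$ onto $H$. Its homotopy and the maps $\iota_i$ all lower the degree in $\mathcal A$. Their composites are thus locally nilpotent, and the homological perturbation lemma [8] applies. It gives a $\mathbb C[a]$-linear differential $D'$ of degree one on $H[a]$ that vanishes modulo $(a_1,\dots,a_s)$. It also gives a $\mathbb C[a]$-linear homotopy equivalence between $(H[a],D')$ and $(\mathcal A[a],D)$.

For reasons of degree, $D'$ maps $H^j$ into $H^{<j}[a]$. Hence $C=H^{\le k}[a]$ is a subcomplex. It is free of finite rank, and $H[a]/C$ lives in degrees at least $c$.

*Step 2: a point where the complex is not exact.* For $\alpha\in\mathbb C^s$, let $D'_\alpha$ be the endomorphism of $H^{\le k}$ obtained by setting $a=\alpha$. We claim that

$$
\ker D'_\alpha\ne\operatorname{im}D'_\alpha\qquad\text{for some }\alpha\ne0. \tag{4.5}
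$$

Suppose not. For each $\alpha\ne0$ there is then a linear map $\Gamma$ on $H^{\le k}$ with $D'_\alpha\Gamma+\Gamma D'_\alpha=I$. The endomorphism $\Phi=D'\Gamma+\Gamma D'$ of $C$ commutes with $D'$ and induces zero on $H(C)$. By the Cayley–Hamilton theorem, the polynomial $\det\Phi$ annihilates $H(C)$, and its value at $\alpha$ is $1$. The finitely generated module $H(C)$ is therefore supported at the origin, so it is finite-dimensional. It is nonzero in degree zero.

Let $C_i=C/(a_1,\dots,a_i)C$, and consider the exact sequences

$$
H^j(C_{i-1})\to H^j(C_i)\to H^{j+1-2e_i}(C_{i-1})\xrightarrow{\ a_i\ }H^{j+1}(C_{i-1}).
$$

By induction, each $H(C_i)$ is finite-dimensional, and its top nonzero degree exceeds that of $H(C_{i-1})$ by at least $2e_i-1$. By (4.4), $H(C_s)=H^{\le k}$ is nonzero in some degree at least $\binom r2$. This contradicts $k<\binom r2$ and proves (4.5).

*Step 3: evaluating cohomology classes at this point.* Fix $\alpha$ as in (4.5), and substitute $a_i=\alpha_it^{e_i}$, where $\deg t=2$. We obtain a commutative differential graded algebra $\mathcal A_\alpha=\mathcal A[t]$ that contains $A(B)$. In its cohomology,

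$$
[\omega_i]=\alpha_it^{e_i}. \tag{4.6}
$$

In degrees below $c$, Step 1 identifies this cohomology with that of $H^{\le k}[t]$. In each degree $j\ge k-1$, the latter complex is a copy of the even or odd part of $H^{\le k}$, with differential $D'_\alpha$. Therefore

$$
t:H^j(\mathcal A_\alpha)\to H^{j+2}(\mathcal A_\alpha)\quad\text{is bijective for }k\le j<c-2.
$$

By (4.5), the finite-dimensional space $E=H^{j_0}(\mathcal A_\alpha)$ is nonzero for some $j_0\in\{k,k+1\}$.

For $v\in H^{2e}(\mathcal A_\alpha)$ with $j_0+2e<c$, define the endomorphism $\hat v=t^{-e}v$ of $E$. We have $\hat t=I$, and $\widehat{vv'}=\hat v\hat v'$ whenever the left side is defined. A class $v$ of degree greater than $k+1$ is divisible by $t$. So every $\hat v$ comes from a class of degree at most $k+1$, and by the second inequality in (4.3) all these endomorphisms commute.

Choose a common eigenvector, and let $\chi(v)$ be the eigenvalue of $\hat v$. By the first inequality in (4.3), $\chi$ is defined on the even classes of $B$ of degree at most $4w$. It is linear and multiplicative in that range. By (4.6), $\chi([\omega_i])=\alpha_i$.

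*Step 4: counting roots.* To each bundle $\xi\in\{\gamma,\mathcal V,\mathcal W\}$, attach the list of $\lfloor\operatorname{rank}\xi/2\rfloor$ complex numbers whose elementary symmetric functions are the $\chi(p_i(\xi))$. For $i\le w$, the $i$-th power sum of this list is $\chi(S_i(\xi))$.

Write the list of $\gamma$ as $x_1^2,\dots,x_s^2$. It has a nonzero entry because $\alpha\ne0$. The Chern roots of $\beta\otimes\mathbb C$ are sums of two roots of $\gamma\otimes\mathbb C$. Hence the $\chi(S_i(\beta))$ are the power sums of a list of at most $r^2/2$ numbers, each nonzero one having the form

$$
(x_j\pm x_{j'})^2\ \ (j<j'),\qquad4x_j^2,\qquad\text{or}\qquad x_j^2.
$$

There are at most $s^2+s$ such values. The four lists together thus contain at most $w$ distinct nonzero numbers.

The hypothesis and (2.4) give

$$
q\,S_i(\gamma)+S_i(\mathcal V)=S_i(\mathcal W)+S_i(\beta),\qquad i=1,\dots,w.
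$$

Apply $\chi$. Since a Vandermonde matrix with distinct nonzero nodes is invertible, each nonzero number has the same multiplicity on both sides. The left side has at least $q\ge\nu$ nonzero entries. The right side has at most $(\ell+r^2)/2<\nu$ entries. This is a contradiction. ∎

### 4.3 The optimality of the factorization

**Theorem 3.** *Let $\mathcal M$ be as in Table 1, with $r\ge2$. Every NLP model has integers $k,\ell$ satisfying (4.2) and a dense open set $\mathcal M_0\subset\mathcal M$ with the following property. For every problem (1.1), every lift and every KKT point $(x,y)$ with $x\in\mathcal M_0$, the set $\mathcal S(x,y)$ contains a manifold with $k$ primal and $\ell$ dual dimensions. If the model has no inequalities, then $\mathcal M_0=\mathcal M$.*

*If $\nu\ge3r^2$, the least defect of an NLP model of $\mathcal M$ is exactly $\binom r2$.*

*Proof.* Take $\mathcal F^0,k,\ell,\mathcal M_0$ from Lemma 3. By Lemma 2, $\pi|_{\mathcal F^0}$ is a Serre fibration. Its fibers are compact Euclidean neighborhood retracts, so their cohomology is finite-dimensional. By Lemma 3(b), they are retracts of open subsets of $k$-manifolds, so their cohomology vanishes above degree $k$. Proposition 1 now gives (4.2), and Lemma 3(c) gives the first assertion.

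Let $\nu\ge3r^2$. If $k<\binom r2$, then

$$
3(k+\ell)\ge2r^2-3r-1>3\binom r2-3,
$$

because $r^2-3r+4>0$. Thus $k+\ell\ge\binom r2$ in every case.

For the upper bound, take $\mathcal F=\overline{\mathcal M}$ from Table 1, inside the open set of factors of full rank. Describe it by the symmetric equation $U^\top U=I_r$ in the first two cases, and by no constraint in the third. The constraint derivative is onto, and $\pi|_{\mathcal F}$ is a principal $O(r)$-bundle. So (E1)–(E3) hold, and each $\mathcal S(x,y)$ is homeomorphic to $O(r)$. ∎

**Remark 1.** The third row of Table 1 is the Burer–Monteiro factorization [6]. For $n\ge3r^2$, its rotational ambiguity is therefore the least defect that an NLP model can have. By (4.2), a model with $k<\binom r2$ has $\ell\ge n/2-O(r^2)$.

**Remark 2.** None of (E1)–(E3) can be dropped from Theorem 3.

- Without (E1), the single equation $\operatorname{dist}^2(z,\mathcal M)=0$ has defect one.
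- Without (E2), a disjoint union of closed coordinate balls forming a locally finite cover has defect zero, but it creates spurious minimizers on their boundaries.
- Without (E3), the corresponding open balls have defect zero, but minimizing sequences can leave them.

Definition 1 also leaves the objective unchanged on the feasible set. Penalized objectives such as $f\circ\pi+\operatorname{dist}^2(\cdot,\mathcal M)$, in the spirit of [22], are outside its scope.

## 5 Applications

### 5.1 Nonsmooth optimization on the sphere and the Stiefel manifold

The equation $X^\top X=I_r$, with values in the symmetric matrices, has a surjective derivative on $\mathrm{St}(n,r)$. It gives a model of defect zero. For Example 1, including the sphere, the Euclidean theory therefore loses nothing, in agreement with [3, Section 3.1]. By Theorem 3, the situation changes for problems posed on the Grassmannian.

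### 5.2 Robust matrix completion

For Example 2, the qualitative question has a complete answer.

**Corollary 1.** *Let $1\le r<\min\{m,n\}$. Some model of $Fr(m,n,r)$ preserves robust isolated calmness if and only if $r=1$ or $r=\min\{m,n\}-1$.*

*Proof.* Assume $m\le n$, and pass to the double cover that orients $\gamma$. If $r=1$, then $\gamma$ becomes trivial. If $r=m-1$, then the line bundle $\gamma^\perp$ becomes trivial. In both cases $\gamma\sim0$, so $\gamma\otimes\gamma\sim0$, and (2.4) gives $T\mathcal M\sim0$ on the cover.

Now let $2\le r\le m-2$. Map the manifold of oriented planes $E\subset\mathbb R^4$ into $Fr(m,n,r)$ by $E\mapsto\operatorname{diag}(P_E,I_{r-2},0)$, where $P_E$ is the orthogonal projector. The bundle $\gamma$ pulls back to the tautological plane bundle plus a trivial bundle. On this manifold, which is $S^2\times S^2$, the square of the Euler class of the plane bundle is nonzero. Hence $p_1(\gamma)\ne0$.

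Since $p_1(\gamma\otimes\gamma)=2r\,p_1(\gamma)$, formula (2.4) gives

$$
p_1(T\mathcal M)=(m+n-2r)\,p_1(\gamma)\ne0.
$$

Finite coverings are injective on complex cohomology, so no finite cover is stably parallelizable. Theorem 1 completes the proof. ∎

For this manifold, a standard cone achieves the bound of Theorem 2. On $\mathcal O=\{X:\sigma_r(X)>\sigma_{r+1}(X)\}$, let $\pi$ be the truncated singular value decomposition, and impose

$$
\big(X,\ \sigma_1(X)+\dots+\sigma_r(X)\big)\in\operatorname{epi}\|\cdot\|_*.
$$

This description of the rank constraint is known from [13]. The left side is analytic on $\mathcal O$, and (E1) follows from $\operatorname{dist}(X,\mathcal M)\le\sum_{i>r}\sigma_i(X)$.

At a point of rank $r$ with singular vectors $U,V$, the normal cone consists of the pairs $(\tau UV^\top+\zeta,-\tau)$, where $\zeta\perp T_X\mathcal M$ and $\tau\ge\|\zeta\|_2$. As in Theorem 2, this gives (E2), and each $\mathcal S(X,y)$ is a half-line. The gap between $1$ and $\binom r2$ is thus due to the cone alone.

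Table 2 evaluates the results at the sizes of the random experiments in [3, Section 5.2], all of which satisfy $n\ge3r^2$.

**Table 2.** Unavoidable degeneracy for $Fr(n,n,r)$. The last column is the lower bound (4.2) on $\ell$ for NLP models with finite fibers, such as those without auxiliary variables.

| $n$ | $r$ | Least defect, all models | Least defect, NLP models | Lower bound on $\ell$ |
|---|---|---|---|---|
| 500 | 10 | 1 | 45 | 185 |
| 1000 | 10 | 1 | 45 | 435 |
| 2000 | 20 | 1 | 190 | 770 |
| 5000 | 20 | 1 | 190 | 2270 |

For fixed $r$, the linear growth in the last column has the right order, because the equation $X-\pi(X)=0$ gives a model with $\ell=r(2n-r)$.

## 6 Conclusion

We have determined when the robust isolated calmness of (1.1) survives a global Euclidean reformulation, and how much degeneracy is forced when it does not. For large fixed rank manifolds, an isolated Riemannian KKT point becomes at best a half-line in a conic model. In the best nonlinear program it becomes a set of dimension $r(r-1)/2$. In this sense the manifold formulation of [3] cannot be replaced by a Euclidean one.

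These results concern isolatedness, and they do not exclude linear convergence of methods that tolerate degeneracy [12]. We do not know whether the threshold $3r^2$ in Theorem 3 can be lowered to a multiple of $r$. We also do not know whether analyticity can be dropped when inequalities are present.

## References

1. P.-A. Absil, R. Mahony, R. Sepulchre: *Optimization Algorithms on Matrix Manifolds*. Princeton University Press (2008).
2. C. Allday, V. Puppe: *Cohomological Methods in Transformation Groups*. Cambridge University Press (1993).
3. C. Bao, C. Ding, Y. Zhou: On the robust isolated calmness of a class of nonsmooth optimizations on Riemannian manifolds and its applications. arXiv:2208.07518.
4. J. F. Bonnans, A. Shapiro: *Perturbation Analysis of Optimization Problems*. Springer (2000).
5. W. Bruns, R. Schwänzl: The number of equations defining a determinantal variety. Bull. London Math. Soc. 22 (1990).
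6. S. Burer, R. D. C. Monteiro: A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program. 95 (2003).
7. L. Cambier, P.-A. Absil: Robust low-rank matrix completion by Riemannian optimization. SIAM J. Sci. Comput. 38 (2016).
8. M. Crainic: On the perturbation lemma, and deformations. arXiv:math/0403266.
9. C. Ding, D. Sun, L. Zhang: Characterization of the robust isolated calmness for a class of conic programming problems. SIAM J. Optim. 27 (2017).
10. H. Federer: Curvature measures. Trans. Amer. Math. Soc. 93 (1959).
11. Y. Félix, J. Oprea, D. Tanré: *Algebraic Models in Geometry*. Oxford University Press (2008).
12. D. Fernández, M. V. Solodov: Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. SIAM J. Optim. 22 (2012).
13. Y. Gao, D. Sun: A majorized penalty approach for calibrating rank constrained correlation matrix problems. Technical report, National University of Singapore (2010).
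14. R. Henrion, A. Jourani, J. Outrata: On the calmness of a class of multifunctions. SIAM J. Optim. 13 (2002).
15. C. Kanzow, D. Steck: Improved local convergence results for augmented Lagrangian methods in $C^2$-cone reducible constrained optimization. Math. Program. 177 (2019).
16. M. Kervaire, J. Milnor: Groups of homotopy spheres: I. Ann. of Math. 77 (1963).
17. E. Levin, J. Kileel, N. Boumal: The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.
18. J. Milnor, J. Stasheff: *Characteristic Classes*. Princeton University Press (1974).
19. R. T. Rockafellar, R. J.-B. Wets: *Variational Analysis*. Springer (1998).
20. P. Sankaran, P. Zvengrowski: Stable parallelizability of partially oriented flag manifolds. Pacific J. Math. 128 (1987).
21. I. M. Singer: Some remarks on the Gribov ambiguity. Comm. Math. Phys. 60 (1978).
22. N. Xiao, X. Liu, K.-C. Toh: Dissolving constraints for Riemannian optimization. Math. Oper. Res. 49 (2024).
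23. Y. Zhou, C. Ding, Y. Zhang: Strong variational sufficiency of nonsmooth optimization problems on Riemannian manifolds. arXiv:2308.06793.
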